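\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}

\begin{document}

\title{Zero synapses give an exponential speed-up in on-line feature learning\\ with a shared plasticity rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Biological synapses appear to have few stable states, and many synapses are silent. We ask whether the silent (zero) state is needed for learning when the feature to be learned contains no zeros. Unlabeled examples are generated at fixed temperature by a restricted Boltzmann machine with one hidden neuron and $N$ random binary weights. A student sees each example once. Its synapses have $K$ states and all obey the same rule, which the postsynaptic neuron may steer with unlimited memory. We determine how many examples the best such rule needs to reach a fixed expected overlap with the feature. Binary synapses need $e^{\Theta(N)}$ examples. With a zero state the number is $\Theta(N^2\ln N)$, and no fixed number of further states lowers this order. Labels remove exactly the logarithm. In the rule that attains the optimal order, the number of zero synapses falls from order $N$ to order one as the receptive field forms. We also prove that, for fixed $K$, learning from polynomially many examples requires some state to be occupied, again and again, by only polylogarithmically many synapses.
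\end{abstract}

\maketitle

\section{Introduction}

Experiments on hippocampal synapses suggest that plasticity consists of jumps between a few levels~\cite{Petersen,OConnor}. Many synapses are silent until they are recruited by plasticity~\cite{Isaac}, and optimal storage in a sign-constrained perceptron requires many zero weights~\cite{Brunel}. Huang asked what such synapses contribute to unsupervised learning~\cite{Huang18}. He trained a restricted Boltzmann machine with one hidden neuron (a one-bit RBM) and weights in $\{0,\pm1\}$. The fraction of zeros dropped as a receptive field appeared, and a few zeros survived while it was refined. That computation stores all the examples and many real-valued messages. With such resources a binary machine learns as well~\cite{HT16,Huang17}, so the question of what a network cannot do without zero synapses was left open.

The question becomes sharp in on-line learning, where an example is discarded after use and a synapse remembers only its state. Kinzel and Urbanczik asked whether on-line learning works at all with a limited number of weight values~\cite{KU}. For a binary perceptron they argued that no single update can improve the expected overlap, and they showed that Hebbian learning succeeds with about $\sqrt N$ states. Later on-line algorithms for binary weights use hidden synaptic states~\cite{BBBZ,Baldassi}. The difficulty is that each input carries a bias of only about $N^{-1/2}$. An isolated automaton with a clock can find the sign of a bias with three states~\cite{Koplowitz}, but with any fixed number of states it needs $\exp(N^{c})$ observations to resolve a bias this small~\cite{BV,Steinberger}. Synapses are not isolated, however. The neuron observes their pooled activity and can modulate their plasticity, and the results on automata do not cover this feedback.

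Here we solve the problem with feedback for data generated by a one-bit RBM with random binary weights. We allow every rule that treats the synapses alike, with no limit on the memory or computing power of the neuron. At fixed temperature, the least number of examples that gives a fixed expected overlap $\delta\in(0,1)$ is as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
states per synapse & without labels & with labels\\
\hline
two, $\{\pm1\}$ & $e^{\Theta(N)}$ & $e^{\Theta(N)}$\\
three, $\{0,\pm1\}$ & $\Theta(N^2\ln N)$ & $\Theta(N^2)$\\
any fixed $K>3$ & $\Theta(N^2\ln N)$ & $\Theta(N^2)$\\
\hline
\end{tabular}
\end{center}
Neither the teacher nor the final ternary student has a zero weight. The zero state serves as a tag: it keeps a group of synapses apart while the neuron collects evidence about that group. Our rule uses groups of about $1/q^2$ synapses to reach overlap $q$, and we show that very small groups are unavoidable for efficient learning with fixed $K$.

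\section{Problem setting and method}

The teacher $\xi$ is uniform on $\{\pm1\}^N$. Fix $\beta>0$, and put $b=\beta/\sqrt N$ and $\epsilon=\tanh b$. Given $\xi$, the examples $\sigma^0,\dots,\sigma^{M-1}\in\{\pm1\}^N$ are drawn independently from the one-bit RBM
\begin{equation}
\PP(\sigma,s\mid\xi)=\frac12\prod_{i=1}^N\frac{1+\epsilon s\xi_i\sigma_i}{2}\propto e^{bs\,\xi\cdot\sigma}.
\end{equation}
The hidden activity $s=\pm1$ is the \emph{label}. It is not observed unless we say so.

A \emph{$K$-state rule} works as follows. Synapse $i$ has a state $z_i^t\in\{1,\dots,K\}$, and all synapses start in the same state. At step $t$ the neuron is told the table of counts $\#\{i:z_i^t=k,\ \sigma_i^t=x\}$. Equivalently, it learns the number of synapses in each state and their summed input. Using all tables so far and its own randomness, it broadcasts a transition kernel $T_t(k'\mid k,x)$. Each synapse then draws $z_i^{t+1}$ independently from $T_t(\cdot\mid z_i^t,\sigma_i^t)$. At the end the neuron assigns a weight in $[-1,1]$ to each state. This defines a receptive field $w\in[-1,1]^N$ with overlap
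\begin{equation}
q=|w\cdot\xi|/N .
\end{equation}
The class contains stochastic Hebbian rules, metaplastic rules, and rules gated by any global signal computed from the tables. Let $M_K$ be the least $M$ for which some $K$-state rule has $\E q\ge\delta$. In the version \emph{with labels}, the neuron receives $s^t$ together with the table.

We call the nonempty sets $\{i:z_i^t=k\}$ the \emph{pools} at time $t$. Let $P_t$ be the orthogonal projection of $\mathbb R^N$ that averages over each pool. The Euclidean norm is $\|\cdot\|$. Throughout, $K\ge2$ is fixed and $N$ is large. Positive constants $C,c$ depend only on $\beta$, $K$ and, where relevant, $\delta$.

The method rests on three estimates. The first says that the synapses leaving a pool are almost a uniform sample of it.

\begin{lemma}\label{transfer}
Condition on $\xi$, on everything before step $t$, on $s^t$ and $T_t$, and on the number of synapses with each value of $(z_i^t,\sigma_i^t,z_i^{t+1})$. Choose a set of states, which may depend on these data, and let $S$ be the set of synapses whose new state belongs to it. Put $V=\sum_A\min(|A\cap S|,|A\setminus S|)$, where $A$ runs over the pools at time $t$. Then for all real $\lambda$,
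\[
\E\exp\Big(\lambda\sum_{i\in S}(\xi-P_t\xi)_i\Big)\le\exp\big[(\lambda^2/2+4b)V\big].
\]
\end{lemma}

\begin{proof}
An assignment of inputs and new states with the given counts has probability proportional to $e^{bs^t\xi\cdot\sigma^t}$. Exchanging the assignments of two synapses in one pool changes this by a factor at most $e^{4b}$. Any possible value of $S$ is carried to any other by at most $V$ exchanges. Hence the law of $S$ has density at most $e^{4bV}$ with respect to the uniform law.

Under the uniform law the pools are independent. On each pool, the entries of $\xi-P_t\xi$ sum to zero and lie in an interval of length two. Apply Hoeffding's bound for sampling without replacement~\cite{Hoeffding} to the smaller of $A\cap S$ and $A\setminus S$. The product over pools is at most $e^{\lambda^2V/2}$.
\end{proof}

The second estimate limits the accumulation of small biases. An automaton with $K$ states reads bits $x_1,\dots,x_n\in\{\pm1\}$ once, in order, with transitions that may depend on time, and outputs $F\in\{0,1\}$. The first-level case of the Fourier bound of Chattopadhyay, Hatami, Reingold and Tal~\cite{CHRT} states that, for independent fair bits and $n\ge2$,
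\begin{equation}\label{fourier}
\sum_{t=1}^n|\E[x_tF]|\le C_K(\ln n)^K
\end{equation}
(see also Refs.~\cite{BV,Steinberger}). A randomized automaton is a mixture of deterministic ones, so it obeys the same bound.

Given vectors $e_t$ with $P_te_t=0$, we define their \emph{response} by $d_0=0$ and $d_{t+1}=P_{t+1}(d_t+e_t)$. If $f_n=P_nf_n$ and $f_t=P_tf_{t+1}$ for $t<n$, then
\begin{equation}\label{dual}
f_n\cdot d_n=\sum_{t<n}f_{t+1}\cdot e_t=\sum_{t<n}(f_{t+1}-f_t)\cdot e_t .
\end{equation}

\begin{lemma}\label{response}
Let $P_0,\dots,P_n$ come from arbitrary partitions into at most $K$ pools, and let $\Gamma\ge C\ln^{K+1}(Nn)$ with $C$ large enough. With $f_t$ and $d_t$ as above,
\[
\sum_{t<n}\|f_{t+1}-f_t\|_1\le\Gamma\|f_n\|_1,\qquad
\|d_n\|\le\Gamma\sqrt N\max_t\|e_t\|_\infty,\qquad
\|d_n\|^2\le\sum_{t<n}\|e_t\|^2 .
\]
\end{lemma}

\begin{proof}
For the first bound it suffices to let $f_n$ be the indicator of a pool, of size $pN$ say. Put $g_t=\frac12(I-P_t)\,\mathrm{sign}(f_{t+1}-f_t)$, so that $\|g_t\|_\infty\le1$.

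Consider an automaton whose states are the pools. It starts in $A$ with probability $|A|/N$. From pool $A$ at time $t$, on input $x_t$, it picks $i\in A$ with probability $(1+x_tg_{t,i})/|A|$ and moves to the pool of $i$ at time $t+1$. It outputs $F=1$ if it ends in the chosen pool. With fair inputs it occupies $A$ with probability $|A|/N$, and $f_t$ is its acceptance probability from time $t$. Therefore
\[
\E F=p,\qquad \E[x_tF]=g_t\cdot f_{t+1}/N=\|f_{t+1}-f_t\|_1/(2N).
\]
We now amplify in the standard way. Run $m=\lfloor1/p\rfloor\le N$ independent copies in succession, and accept if one of them does. This needs $K+1$ states and $mn$ bits. It multiplies the left side of Eq.~(\ref{fourier}) by $m(1-p)^{m-1}\ge1/(2ep)$. The first bound follows.

For the second bound, take $f_n=d_n$ in Eq.~(\ref{dual}) and use $\|d_n\|_1\le\sqrt N\|d_n\|$. The third holds because $d_t$ is orthogonal to $e_t$.
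\end{proof}

The third estimate describes one example. Fix a partition into at most $K$ pools, with projection $P$. Let $\theta$ be uniform among the sign vectors with a given value $P\theta=u$. Let $\sigma$ be an example from the teacher $\theta$, and let $p_u$ be its marginal law. Write
\[
e=\E[\theta\mid\sigma]-u,\qquad \zeta=\theta-u-e,
\]
so that $Pe=P\zeta=0$. For $v\in[-1,1]^N$ constant on pools, define
\begin{equation}\label{defs}
a_i(v)=\frac{n_i}{n_i-1}(1-v_i^2)(\sigma-P\sigma)_i,\qquad
\phi(v)=b\tanh(b\,v\cdot\sigma)\,a(v),\qquad
\hat p_v(\sigma)=\frac12\sum_{s=\pm1}\prod_i\frac{1+\epsilon sv_i\sigma_i}{2}.
\end{equation}
Here $n_i$ is the size of the pool of $i$, and $a_i=0$ if $n_i=1$. Note that $Pa(v)=0$, $\|a(v)\|_\infty\le4$ and $\|a(u)-a(v)\|\le8\|u-v\|$.

\begin{lemma}\label{one}
There is a constant $\kappa=\kappa(\beta)$ such that:
\begin{enumerate}
\item[(a)] $\|e-\phi(u)\|_\infty\le C/N$;
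\item[(b)] $\E[\exp(f\cdot\zeta)\mid\sigma]\le\exp(\kappa\|f\|^2/2)$ for all $f\in\mathbb R^N$;
\item[(c)] $\chi^2(p_u\,\|\,\hat p_v)\le CN^{-2}\big[1+(\|u\|^2+\|v\|^2)\|u-v\|^2\big]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $|\lambda|\le b$, tilt the uniform law of $\theta$ by $\exp(\lambda\sigma\cdot\theta)$. For $i\ne j$ in a pool of size $n$,
\[
\E_\lambda[\theta_i-\theta_j]=2\tanh\big(\lambda(\sigma_i-\sigma_j)\big)\,\PP_\lambda(\theta_i\ne\theta_j).
\]
Any two pairs in the pool are related by at most two exchanges, so the probabilities $\PP_\lambda(\theta_i\neq\theta_j)$ agree up to a factor $e^{8b}$. Their average over pairs is exactly $n(1-u_i^2)/[2(n-1)]$. Averaging the display over $j$ gives
\[
\E_\lambda\theta_i-u_i=\lambda a_i(u)+O(b^2).
\]
Let $\psi(\lambda)=\ln\E\exp(\lambda\sigma\cdot(\theta-u))$ under the uniform law. Then $\psi'(\lambda)=\lambda\,\sigma\cdot a(u)+O(Nb^2)$, so $\psi(b)-\psi(-b)=O(N^{-1/2})$. Consequently
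\[
\E[s\mid\sigma]=\tanh\Big(b\,u\cdot\sigma+\frac{\psi(b)-\psi(-b)}2\Big)=\tanh(b\,u\cdot\sigma)+O(N^{-1/2}).
\]
Given $(s,\sigma)$, the law of $\theta$ is the tilt with $\lambda=bs$. Averaging over $s$ proves (a).

(b) Under the uniform law the $\theta_i$ are negatively associated~\cite{JP}. Thus $\E\exp(f\cdot(\theta-u))\le\exp(\|f\|^2/2)$ if all entries of $f$ have one sign. By Cauchy--Schwarz the bound $\exp(\|f\|^2)$ holds for every $f$.

Put $h=b\,u\cdot\sigma$ and $\Delta=b\,\sigma\cdot(\theta-u)$. Given $\sigma$, the density of $\theta$ with respect to the uniform law is
\[
\cosh(h+\Delta)/\E\cosh(h+\Delta)\le\exp|\Delta|,
\]
where we used Jensen's inequality in the denominator. This density is bounded in $L^2$, since $\|b\sigma\|=\beta$. Hence $\E[\exp(f\cdot(\theta-u))\mid\sigma]\le C\exp(2\|f\|^2)$. Every unit projection of $\theta-u$ is therefore sub-Gaussian with a bounded constant, and centering it gives (b)~\cite{Vershynin}.

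(c) The inequality of arithmetic and geometric means gives $2^N\hat p_v\ge(1-\epsilon^2)^{N/2}\ge\exp(-\beta^2/2)$. Write $v_S=\prod_{i\in S}v_i$. By Parseval's identity,
\begin{equation}\label{parseval}
\chi^2(p_u\,\|\,\hat p_v)\le C\sum_{|S|\ \mathrm{even}}\epsilon^{2|S|}\big[(\E\theta_S-u_S)^2+(u_S-v_S)^2\big].
\end{equation}
Let $k_A=|S\cap A|$. Coupling sampling with and without replacement gives $|\E\theta_S-u_S|\le\sum_Ak_A(k_A-1)/|A|$. The first terms in Eq.~(\ref{parseval}) thus sum to at most
\[
K(1+\epsilon^2)^N\sum_A|A|^{-2}\sum_{k\ge2}k^4\frac{(\epsilon^2|A|)^k}{k!}\le C\epsilon^4 .
\]
With $\rho=\max(\|u\|,\|v\|)\le\sqrt N$, we also have
\[
\sum_{|S|=k}(u_S-v_S)^2\le\frac{\|u^{\otimes k}-v^{\otimes k}\|^2}{k!}\le\frac{k^2\rho^{2k-2}}{k!}\|u-v\|^2 .
\]
Only $k\ge2$ occurs, so the second terms sum to at most $C\epsilon^4\rho^2\|u-v\|^2$.
\end{proof}

\section{Results}

\begin{theorem}\label{main}
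Fix $\beta>0$ and $0<\delta<1$. As $N\to\infty$,
\[
M_2=e^{\Theta(N)},\qquad M_K=\Theta(N^2\ln N)\quad\text{for every fixed }K\ge3 .
\]
With labels, $M_2=e^{\Theta(N)}$ and $M_K=\Theta(N^2)$ for every fixed $K\ge3$. The upper bounds for $K\ge3$ are attained with synapses in $\{0,\pm1\}$ and $O(\ln N)$ bits of memory in the neuron.
\end{theorem}

We first treat binary synapses and then add the zero state. Next we prove the matching lower bound and examine the effect of labels. Finally we show that small pools are necessary.

\subsection{Learning without zero synapses}

Let $K=2$, with or without labels. Put $\bar\xi=N^{-1}\sum_i\xi_i$ and $X_t=\sum_{i:z_i^t=1}(\xi_i-\bar\xi)$. Let $\alpha_1,\alpha_2$ be the fractions of the synapses in states $1,2$ whose next state is $1$. An unoccupied state is given fraction zero. With $S=\{i:z_i^{t+1}=1\}$,
\[
X_{t+1}=(\alpha_1-\alpha_2)X_t+\sum_{i\in S}(\xi-P_t\xi)_i .
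\]
Let $\gamma=\sum_{k=1,2}\min(\alpha_k,1-\alpha_k)\in[0,1]$. Then $|\alpha_1-\alpha_2|\le1-\gamma$, and $V\le\gamma N$ in Lemma~\ref{transfer}. So a step that adds fresh randomness to $X_t$ also erases a corresponding part of it.

Fix $\lambda>0$ and put $E_\lambda=\exp[N(\lambda^2/2+4b)]$. Under the conditioning of Lemma~\ref{transfer}, convexity of $\ln\cosh$ gives
\[
\E\cosh(\lambda X_{t+1})\le\cosh(\lambda X_t)^{1-\gamma}E_\lambda^{\gamma}\le\cosh(\lambda X_t)+E_\lambda .
\]
Since $X_0=0$, we get $\E\cosh(\lambda X_M)\le2ME_\lambda$, and so $\lambda\,\E|X_M|\le\ln(4ME_\lambda)$. Also $q\le|\bar\xi|+2|X_M|/N$. Optimizing over $\lambda$ yields
\begin{equation}
\E q\le N^{-1/2}+\sqrt{32b+8\ln(4M)/N}.
\end{equation}
Thus $\ln M_2\ge(\delta^2/8-o(1))N$.

For the upper bound, let $w\in\{0,\pm1\}^N$ have $n$ nonzero entries. Then
\begin{equation}\label{field}
\E[(w\cdot\sigma)^2\mid\xi]=n(1-\epsilon^2)+\epsilon^2(w\cdot\xi)^2 .
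\end{equation}
By Hoeffding's inequality, polynomially many examples determine the integer $(w\cdot\xi)^2$ with error probability at most $4^{-N}$. The neuron can redraw all binary weights at random until this test finds $|w\cdot\xi|=N$. With high probability $N2^N$ attempts suffice. Hence $M_2=e^{\Theta(N)}$.

\subsection{Learning with zero synapses}

The ternary rule starts from $w=(1,\dots,1)$ and consists of trials. Between trials all weights are $\pm1$. A trial has a parameter $p$ and uses a large constant $L$.
\begin{enumerate}
\item The neuron picks a uniform sign $a$. Each synapse of weight $a$ becomes zero with probability $p$. Let $Z$ be the set of zero synapses.
\item During the next $\tau=\lceil LpN^2\rceil$ examples the neuron adds up the product $hg$. Here $h=\sum_{i\notin Z}w_i\sigma_i$ is its field, and $g=\sum_{i\in Z}\sigma_i$ is the pooled input of the zero synapses.
\item All zero synapses take the sign of this sum, with ties broken arbitrarily.
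\end{enumerate}
The neuron needs only a clock and one accumulator.

Let $R=w\cdot\xi$ before the trial, and let $D=a\sum_{i\in Z}\xi_i$. The trial leaves $R$ unchanged or replaces it by $R-2D$. We can therefore write the change of $R^2$ as $G-\ell$, where
\[
G=4\max\{D(D-R),0\}
\]
is the gain from the better choice. The loss $\ell$ is $4|D(R-D)|$ if the worse choice is made, and zero otherwise.

Given $\xi$ and $Z$, the mean of $hg$ is $\epsilon^2aD(R-D)$, and its sign is the better choice. Since $h$ and $g$ are independent given the label, $\E h^2g^2\le(1+\beta^2)^2N|Z|$. Chebyshev's inequality and $\E|Z|\le pN$ give, conditionally on $\xi$ and the past,
\begin{equation}\label{loss}
\E\ell^2\le\frac{16(1+\beta^2)^2pN^2}{\tau\epsilon^4}\le\eta^2N^2 .
\end{equation}
The constant $\eta$ can be made as small as we wish by increasing $L$.

Fix $\delta_1\in(\delta,1)$ and a teacher with $|\sum_i\xi_i|\le B\sqrt N$. This excludes probability at most $B^{-2}$. Let $k_0=k_0(B)\ge1$ be a large constant. The trials are grouped into stages, each with a parameter $p$, a target $y$ for $R^2$, and an interval $I$.
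\begin{itemize}
\item For $j=1,2,\dots$, as long as $2^{-j}N\ge k_0$, stage $j$ has $p=2^{-j}$, $y=2^jN$ and $I=[y/4,2y]$. For $j=1$ we take $I=[0,2y]$ instead.
\item The last stage has $p=1/N$, $y=\delta_1^2N^2$ and $I=[N^2/(4k_0),\delta_1N^2]$.
\end{itemize}

We claim that, for some $c_1=c_1(B,\delta_1)>0$, a trial that starts with $R^2\in I$ has $G\ge c_1N$ with conditional probability at least $c_1$.

In stage $j$, put $k=pN=N^2/y$. With probability at least $1/2$, at least half of the synapses have weight $a$. Then $D$ is a sum of independent bounded variables with variance between $k/4$ and $k$. Its mean is $p(R+a\sum_i\xi_i)/2$, which is at most $(1+B)\sqrt k$ in absolute value. By the Berry--Esseen theorem, if $k_0$ is large, each of the events $D\ge\sqrt k$ and $D\le-\sqrt k$ has probability bounded below. On one of them $DR\le0$, and there $G\ge4(k+|R|\sqrt k)\ge2N$.

In the last stage, at least $(1-\sqrt{\delta_1})N/2$ synapses have $w_i\xi_iR<0$. Each is the only member of $Z$ with probability at least $1/(2eN)$. In that case $G\ge4|R|\ge2N/\sqrt{k_0}$. This proves the claim.

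Each stage runs $n=\lceil Ay/N\rceil$ trials, with $A\ge4/c_1^2$. Put $\omega=\min\{1/(4k_0),1-\delta_1\}$, and choose $L$ so that $4\eta A\le\omega$. Chebyshev's inequality, applied with Eq.~(\ref{loss}) and with the claim, shows that the following both hold except with probability $(1+4/c_1)/n$:
\begin{itemize}
\item the total loss in the stage is at most $2\eta Nn\le\omega y$;
\item at least $c_1n/2$ trials either start outside $I$ or have $G\ge c_1N$.
\end{itemize}
Suppose they hold, and that the preceding stage, if any, reached its target. Within the stage, $R^2$ never falls more than $\omega y$ below an earlier value, so it never falls below $I$. If some trial starts above $I$, the stage ends with $R^2\ge y$, by the choice of $\omega$. Otherwise the total gain is at least $c_1^2Nn/2\ge2y$, and again the stage ends with $R^2\ge y$.

The failure probabilities sum to at most $2(1+4/c_1)/A$. Choosing first $B$ and then $A$ large, we obtain $q\ge\delta_1$ with probability at least $\delta/\delta_1$. Each stage has $py\le N$, so it uses $n(\tau+1)=O(N^2)$ examples. There are $O(\ln N)$ stages. Hence
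\[
M_K\le M_3=O(N^2\ln N)\qquad(K\ge3).
\]
A stage with target overlap $q=\sqrt y/N$ silences of order $1/q^2$ synapses per trial on average.

The exponential separation persists if the neuron cannot read $g$, and knows only its field and the number of zeros. Take $p=1/N$, and undo any trial with $|Z|\ne1$. Use Eq.~(\ref{field}) to test whether silencing the single synapse increased $|w\cdot\xi|$. If so, reverse that synapse, and otherwise restore it. Each reversal raises $|R|$ by two. By the coupon collector bound, $O(N\ln N)$ trials of polynomial length give $w=\pm\xi$ with high probability.

\subsection{Speed of receptive field formation}

The rule above doubles its target for $q^2$ once every $O(N^2)$ examples. We now show that no rule with a fixed number of states has a growth rate of larger order.

\begin{theorem}\label{growth}
Fix $\beta$ and $K$. For large $N$, every $K$-state rule without labels satisfies, for all $M$,
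\[
\E q^2\le\frac{(\ln N)^{C}}{N}\exp\Big(\frac{CM}{N^2}\Big).
\]
In particular $M_K\ge cN^2\ln N$.
\end{theorem}

We may assume $M\le N^3$, since the bound is trivial otherwise. Take $\Gamma=C\ln^{K+1}N$ in Lemma~\ref{response}.

Before each example, permute the entries of the teacher uniformly within every pool, and call the result $\theta^t$. Consider the counts of the pairs (state, teacher sign). The joint law of the next table and the next such counts depends only on the present counts and on the record kept by the neuron. So this shuffling does not change the law of $q$.

The vector $u_t=P_t\theta^t$ is determined before the shuffle. Let $\mathcal G_t$ be the whole history up to that moment. Step $t$ can be generated in the following order:
\begin{enumerate}
\item[(i)] draw $\sigma^t$ from $p_{u_t}$;
\item[(ii)] apply the rule to obtain $z^{t+1}$;
\item[(iii)] draw $\theta^t$ from its conditional law given the old pools, $u_t$ and $\sigma^t$.
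\end{enumerate}
In the notation of Lemma~\ref{one},
\[
u_{t+1}=P_{t+1}\theta^t=P_{t+1}(u_t+e_t+\zeta_t).
\]
Define $r_0=u_0$ and $r_{t+1}=P_{t+1}(r_t+\zeta_t)$. Then $u_t-r_t$ is the response to $(e_t)$, and $\|e_t\|_\infty\le Cb$. Lemma~\ref{response} gives, on every history,
\begin{equation}\label{ur}
\|u_t-r_t\|\le C\Gamma,\qquad \sqrt N\,q\le\|u_M\|\le\|r_M\|+C\Gamma .
\end{equation}
Thus the biases sensed by individual synapses contribute almost nothing. The neuron must make progress by selecting favorable fluctuations $\zeta_t$. The next lemma bounds how fast it can do so.

\begin{lemma}\label{window}
There are constants $c_0,C$ with the following property. Put $\Lambda_t=\|r_t\|^2+\Gamma^4$. For every $\mathcal G_t$-measurable integer $0\le\tau\le\min\{c_0N^2/\Lambda_t,\,M-t\}$,
\[
\E\big[\|r_{t+\tau}\|^2\mid\mathcal G_t\big]\le\|r_t\|^2+C .
\]
\end{lemma}

\begin{proof}
Condition on the starting history, shift the starting time to zero, and write $\Lambda=\Lambda_0$. The constants $C$ below do not depend on the small constant $c_0$.

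\emph{Forecast.} Let $\hat u_0=u_0$. Let $v_t$ be $\hat u_t$ with its entries clipped to $[-1,1]$, and put
\[
\hat u_{t+1}=P_{t+1}\big(\hat u_t+\phi_t(v_t)\big).
\]
Here $\phi_t$, and $a_t$ below, are given by Eq.~(\ref{defs}) with $P_t$ and $\sigma^t$. The forecast depends only on the \emph{visible} variables: the examples, the states, and the randomness of the neuron.

Let $y_t$ be the response to $\zeta_0,\zeta_1,\dots$, and let $D_t=\|u_t-v_t\|\le\|u_t-\hat u_t\|$. The vector $u_t-\hat u_t-y_t$ is the response to $(e_j-\phi_j(v_j))$. By Lemma~\ref{response} and Eq.~(\ref{ur}),
\begin{equation}\label{crude}
\|v_t\|^2\le C\Lambda,\qquad D_t\le\|y_t\|+C\Gamma .
\end{equation}
Lemma~\ref{one}(c) then gives
\begin{equation}\label{chi}
\chi^2(p_{u_t}\,\|\,\hat p_{v_t})\le CN^{-2}\big(1+\Lambda D_t^2+D_t^4\big).
\end{equation}

\emph{Process without feedback.} Let $\PP$ be the true law of the $\tau$ steps. Let $\QQ$ be the law obtained by drawing $\sigma^t$ from $\hat p_{v_t}$ in (i), with (ii) and (iii) unchanged. Under $\QQ$ the visible variables evolve autonomously. Given their entire path, the $\theta^t$ are still generated successively by (iii).

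Let $\Pi=P_t\cdots P_0$, and let $f=f_t$ be in the range of $P_t$. In Eq.~(\ref{dual}) we have $\sum_{j<t}\|f_{j+1}-f_j\|^2=\|f\|^2-\|\Pi^{\rm T}f\|^2$. So Lemma~\ref{one}(b) yields
\[
\E_\QQ[\exp(f\cdot y_t)\mid\text{visible path}]\le\exp\Big[\frac\kappa2\big(\|f\|^2-\|\Pi^{\rm T}f\|^2\big)\Big].
\]
Fix $r\in\mathbb R^N$ and multiply both sides by $\exp(f\cdot\Pi r)$. Put $f=g/\sqrt{2\kappa}$, and average over a standard Gaussian vector $g$ in the range of $P_t$. With $W=(I+\Pi\Pi^{\rm T})/2$ acting on that range, the right side becomes
\[
(\det W)^{-1/2}\exp\big[r^{\rm T}\Pi^{\rm T}W^{-1}\Pi r/(4\kappa)\big].
\]
The range has dimension at most $K$ and $\Pi$ is a contraction. Hence $\det W\ge2^{-K}$ and $\Pi^{\rm T}W^{-1}\Pi\preceq I$, which gives
\begin{equation}\label{fluct}
\E_\QQ\exp\frac{\|\Pi r+y_t\|^2-\|r\|^2}{4\kappa}\le2^{K/2}.
\end{equation}
Let $H=\mathrm{KL}(\PP\,\|\,\QQ)$. Apply the entropy inequality $\E_\PP X\le H+\ln\E_\QQ\exp X$ to Eq.~(\ref{fluct}), once with $r=0$ and once with $r=r_0$. We obtain
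\begin{equation}\label{second}
\E_\PP\|y_t\|^2\le4\kappa(H+K),\qquad \E_\PP\|r_\tau\|^2\le\|r_0\|^2+4\kappa(H+K).
\end{equation}
It remains to prove $H\le C$.

\emph{A rough bound on the forecast error.} Let $\nu$ be the first time with $\|y_\nu\|>\Gamma$. Before $\nu$, Eqs.~(\ref{crude}) and (\ref{chi}) bound the $\chi^2$ divergence of each step by $C\Lambda\Gamma^2/N^2$. The likelihood ratio stopped at $\min(\nu,\tau)$ therefore has second moment at most $\exp(Cc_0\Gamma^2)$ under $\QQ$. By Cauchy--Schwarz and Eq.~(\ref{fluct}),
\[
\PP(\nu\le\tau)^2\le\exp(Cc_0\Gamma^2)\;\tau\,2^{K/2}\exp[-\Gamma^2/(4\kappa)]\le N^{-20}
\]
if $c_0$ is small. So $\max_tD_t\le C\Gamma$ except with probability $N^{-10}$. Since always $D_t\le2\sqrt N$, we get $\E_\PP D_t^4\le C\Gamma^4\le C\Lambda$.

Put $U=\max_{t\le\tau}\E_\PP D_t^2$, which is finite. The chain rule for relative entropy, the bound $\mathrm{KL}\le\chi^2$, and Eq.~(\ref{chi}) give
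\begin{equation}\label{HU}
H\le C\tau\Lambda N^{-2}(1+U)\le Cc_0(1+U).
\end{equation}

\emph{A sharp bound on the forecast error.} Split $e_j-\phi_j(v_j)=e_j'+e_j''$, where
\[
e_j'=b\tanh(b\,v_j\cdot\sigma^j)\,\big[a_j(u_j)-a_j(v_j)\big].
\]
Both parts are annihilated by $P_j$. By the bounds on $a$ and Lemma~\ref{one}(a),
\[
\|e_j'\|^2\le Cb^4(v_j\cdot\sigma^j)^2D_j^2,\qquad
\|e_j''\|_\infty\le\frac CN\big(1+|(u_j-v_j)\cdot\sigma^j|\big).
\]
Under $\PP$, given the past, the teacher and the label, the inputs are independent and their mean vector has norm at most $\beta$. Hence $\E_\PP[(v_j\cdot\sigma^j)^2\mid\mathcal G_j]\le(1+\beta^2)\|v_j\|^2\le C\Lambda$. By the third bound of Lemma~\ref{response}, the response to $(e'_j)$ has mean square norm at most
\[
C\tau\Lambda N^{-2}U\le Cc_0U .
\]
By Hoeffding's inequality and the rough bound, $|(u_j-v_j)\cdot\sigma^j|\le C\Gamma\ln N$ for all $j$, except with probability $2N^{-10}$. This quantity never exceeds $2N$. By the second bound of Lemma~\ref{response}, the response to $(e''_j)$ has mean square norm at most $C\Gamma^4(\ln N)^2/N\le1$.

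The vector $u_t-\hat u_t$ is the sum of $y_t$ and these two responses. With Eqs.~(\ref{second}) and (\ref{HU}), this gives
\[
U\le C(1+H+c_0U)\le C+Cc_0U .
\]
For small $c_0$ we conclude that $U\le C$, and so $H\le C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{growth}]
Define stopping times by $t_0=0$ and $t_{j+1}=\min\{M,\,t_j+\lfloor c_0N^2/\Lambda_{t_j}\rfloor\}$. They reach $M$, because $\Lambda_t\le CN$ by Eq.~(\ref{ur}). An interval that is not cut short by $M$ has length $\tau\ge c_0N^2/(2\Lambda_{t_j})$. For such an interval, Lemma~\ref{window} gives
\[
\E[\Lambda_{t_{j+1}}\mid\mathcal G_{t_j}]\le\Lambda_{t_j}+C\le\Lambda_{t_j}\exp(C'\tau/N^2).
\]
Thus $\Lambda_{t_j}\exp(-C't_j/N^2)$ is a supermartingale, except that the last interval may add $C$ to its expectation. Since $\E\|r_0\|^2=1$, we obtain $\E\Lambda_M\le C\Gamma^4\exp(C'M/N^2)$. Equation~(\ref{ur}) completes the proof.
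\end{proof}

\subsection{Effect of labels}

With labels we may multiply each example by its label and assume $s=1$. The neuron can simulate the original problem by drawing the signs itself.

In Eq.~(\ref{defs}), replace $\tanh(b\,v\cdot\sigma)$ by $1$, and let $\hat p_v$ be the product law with $s=1$. Parts (a) and (b) of Lemma~\ref{one} hold with the same proofs. For (c), use $L^p$ norms under the uniform law of $\sigma$. Then
\[
\chi^2(p_u\,\|\,\hat p_v)\le\|2^N(p_u-\hat p_v)\|_{L^4}^2\;\|(2^N\hat p_v)^{-1}\|_{L^2}.
\]
The last factor is a product of $N$ terms $1+O(\epsilon^2)$, so it is bounded. Bonami's inequality $\|\sum_Sc_S\sigma_S\|_{L^4}^2\le\sum_S3^{|S|}c_S^2$~\cite{ODonnell} now gives Eq.~(\ref{parseval}), with $3\epsilon^2$ in place of $\epsilon^2$ and with all sets $S$ included. The sets of size one add a term, and the result is
\[
\chi^2(p_u\,\|\,\hat p_v)\le CN^{-2}\big(1+N\|u-v\|^2\big).
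\]
The proof of Lemma~\ref{window} then applies with $\Lambda=N$, using $\|e_j'\|^2\le CD_j^2/N$ and $\|e_j''\|_\infty\le C/N$. Each interval of length $\lfloor c_0N\rfloor$ adds at most $C$ to $\E\|r_t\|^2$. Hence
\[
\E q^2\le C\big(\Gamma^2/N+M/N^2\big),
\]
and $M_K\ge cN^2$.

For the upper bound, run $\lceil AN\rceil$ trials with $p=1/N$, undoing those with $|Z|\ne1$. When $Z=\{i\}$, set $w_i$ to the sign of the sum of $s\sigma_i$ over $\lceil LN\rceil$ examples. The expected fraction of synapses never treated is at most $\exp[-A/(2e)]$. The expected number of wrong decisions is at most $\lceil AN\rceil\exp(-LN\epsilon^2/2)$. Taking $A$ and then $L$ large gives $\E q\ge\delta$ with $O(N^2)$ examples. This completes the proof of Theorem~\ref{main}.

\subsection{Necessity of small pools}

Let $J_k$ be the number of times $t\in\{1,\dots,M\}$ at which some pool has fewer than $k$ members.

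\begin{theorem}\label{small}
Fix $\beta$ and $K$, and let $N$ be large. For every $K$-state rule, with or without labels, the following holds with probability at least $1-2/N$. For all $1\le k\le\sqrt N$,
\[
q\le C\ln^{K+2}(NM)\,\Big(\frac1k+\frac{J_k}{N}\Big)^{1/2}.
\]
\end{theorem}

In particular, let $M$ be polynomial in $N$. Outside an event of probability $2/N$, reaching $q\ge\delta$ requires at least $N/(\ln N)^C$ times at which some state holds between $1$ and $(\ln N)^C$ synapses.

\begin{proof}
Let $S$ be a union of pools at time $t$. Its \emph{successor} is the union of those pools at time $t+1$ that have more than half of their members in $S$. A \emph{run} is a sequence $S_{t_1},\dots,S_{t_2}$ of unions of pools at consecutive times, in which every step except possibly the last goes to the successor. A run is specified by its first and last times and by the states that make up its first and last sets. There are at most $4^KM^2$ such specifications. For each, put
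\[
Y=\sum_{t_1\le t<t_2}\ \sum_{i\in S_{t+1}}(\xi-P_t\xi)_i,\qquad
V=\sum_{t_1\le t<t_2}|S_t\triangle S_{t+1}| .
\]
The states that make up a successor are determined by the transition counts, and so is $|S_t\triangle S_{t+1}|$. The latter is at least the quantity $V$ of Lemma~\ref{transfer} for the set $S_{t+1}$. Applying that lemma step by step gives
\[
\E\exp[\pm\lambda Y-(\lambda^2/2+4b)V]\le1 .
\]
Let $L=\ln(2\cdot4^KM^2N^2)$. By a union bound, with probability at least $1-1/N$ all runs and all $\lambda\in\{1/N,2/N,\dots,1\}$ satisfy
\begin{equation}\label{runs}
|Y|\le(\lambda/2+4b/\lambda)V+L/\lambda .
\end{equation}
Also $|\sum_i\xi_i|\le\sqrt N\ln N$ with probability at least $1-1/N$. We work on these two events.

Put $f_M=w$, $f_t=P_tf_{t+1}$ and $S_t(x)=\{i:f_{t,i}>x\}$. Then
\[
w\cdot\xi=f_0\cdot\xi+\int_{-1}^1\sum_{t<M}\ \sum_{i\in S_{t+1}(x)}(\xi-P_t\xi)_i\,dx .
\]
The vector $f_0$ is constant, so $|f_0\cdot\xi|\le\sqrt N\ln N$. Let $V(x)=\sum_t|S_t(x)\triangle S_{t+1}(x)|$. By Lemma~\ref{response} with $\Gamma=C\ln^{K+1}(NM)$,
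\[
\int_{-1}^1V(x)\,dx=\sum_t\|f_{t+1}-f_t\|_1\le\Gamma N .
\]
Suppose $S_{t+1}(x)$ is not the successor of $S_t(x)$. Then their symmetric difference contains at least half of some new pool. So either it has at least $k/2$ elements, or time $t+1$ is counted in $J_k$. The sequence $(S_t(x))_t$ therefore splits into at most $1+J_k+2V(x)/k$ runs.

Sum Eq.~(\ref{runs}) over these runs and integrate over $x$. Since $b\le\beta/k$, we get
\[
q\le\frac{\ln N}{\sqrt N}+C\Gamma L\Big[\lambda+\frac1\lambda\Big(\frac1k+\frac{J_k}N\Big)\Big].
\]
If $1/k+J_k/N>1$, the theorem is trivial. Otherwise choose $\lambda$ within a factor two of $(1/k+J_k/N)^{1/2}$.
\end{proof}

\section{Discussion}

We have found the order of the number of examples needed to learn a one-bit RBM on line with a shared rule and a fixed number $K\ge3$ of states, and have shown that two states need exponentially many. With two states, a synapse whose weight is changed on trial is lost among the others, and the change cannot be selectively undone. A zero state makes the trial reversible. Further states, if fixed in number, can improve only the constant. The factor $\ln N$ is the cost of breaking the symmetry $\xi\to-\xi$ from an initial overlap of order $N^{-1/2}$.

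The decline of the number of zero synapses in our rule resembles the decline observed in Ref.~\cite{Huang18}. That observation concerns the equilibrium posterior on real data, and our theorems do not prove it. Theorem~\ref{small} also does not single out the state of weight zero, since a general rule may rename its states. It does show that efficient learning with fixed $K$ is impossible if every occupied state always holds a positive fraction of the synapses.

Several questions remain. The lower bounds use the shared rule, and do not apply to a device that can address synapses individually. They also assume that $K$ is fixed. Automata with about $\ln N$ states can already amplify a bias $N^{-1/2}$ in polynomial time~\cite{BGZ}, so a different exponent is to be expected there. We have not found the optimal order when the inputs of silent synapses cannot be read, nor treated perceptron teachers or several hidden neurons.

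Some of the ideas have precedents elsewhere. Trying a random group of changes and keeping the better outcome is randomized local search, where the best group size is known to shrink near the optimum~\cite{DDY}. Equation~(\ref{second}) has the form of the second law under feedback control~\cite{SU}, with the neuron as the demon. The additional work in Lemma~\ref{window} is to show how slowly this demon acquires information. A similar logarithmic delay occurs for on-line gradient descent with continuous weights and a symmetric signal~\cite{BGJ}. Here it holds for every rule in the class.

\end{document}
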